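# MCbiF Revisited: Block Decomposition for Multiscale Clusterings via a Dimension Count

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequence of partitions of a finite set can be studied through the Multiscale Clustering Bifiltration (MCbiF) of Schindler and Barahona. Their main structure theorem asserts that its homology is pointwise finite-dimensional, finitely presented and block-decomposable in each dimension $k$. We show that the last assertion is false for every $k\ge1$; their own introductory example is a counterexample. We then prove the theorem in every case in which it is true. The finiteness assertions hold in all dimensions, and the module is always block-decomposable for $k=0$. For $k\ge1$, it is block-decomposable iff it is exact iff it is free. Both decompositions follow from one short lemma that uses only the dimension formula for a sum of two subspaces. The proof needs no nerve lemma, Mayer–Vietoris sequence or structure theorem for persistence modules, and it gives the multiplicities of the blocks in terms of the Hilbert function.

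## 1 Introduction

When data are clustered at several resolutions or times, the resulting partitions need not form a hierarchy: groups can merge, split and form again. Schindler & Barahona (2026) encode such a sequence in a 2-parameter filtration, the MCbiF, and use its homology to measure departures from hierarchy. A general 2-parameter persistence module has no barcode, so it is natural to ask *when the MCbiF module splits into simple pieces, and how little is needed to prove it.*

**Problem definition.** Let $\theta(1),\dots,\theta(M)$ be partitions of a finite non-empty set $X$. We write $\pi\le\pi'$ if $\pi$ refines $\pi'$, and $x\sim_r y$ if $x$ and $y$ share a cluster of $\theta(r)$. The partition into singletons is $\hat0$, and $\hat1=\{X\}$. The *windows* of scales form the poset
$$P=\{(s,t)\in\mathbb Z^2: 1\le s\le t\le M\},\qquad (s,t)\le(s',t')\iff[s,t]\subseteq[s',t'].$$
The MCbiF assigns to each window the simplicial complex
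$$K^{s,t}=\bigcup_{s\le r\le t}\ \bigcup_{C\in\theta(r)}\Delta C,$$
where $\Delta C$ is the solid simplex on $C$. Fix any field $\mathbb F$. The spaces $H_k(s,t):=H_k(K^{s,t};\mathbb F)$, with the maps induced by inclusion, form a $P$-indexed module $H_k$. Its Hilbert function is $\mathrm{HF}_k(s,t)=\dim H_k(s,t)$, which we set to zero outside $P$. The statement under study is the following.

> **Claim** (Schindler & Barahona, 2026, Proposition 27). For every $k\le\dim K^{M,M}$, the module $H_k$ is pointwise finite-dimensional, finitely presented and block-decomposable.

**Remark 1.** We do not prove the Claim as published, because it is false (Example 6). Theorem 4 proves its finiteness assertions and its case $k=0$ in full, and determines exactly when the rest holds.

**Remark 2.** The original paper also allows real scales, with $\theta$ constant between change points. The real-indexed module is obtained from ours by rounding both scales down to change points. Preimages of blocks under rounding are blocks, and a real block meets the grid in a block or not at all. Hence block-decomposability is the same in both settings. Finite presentation is understood on the grid, as in the original proof. It cannot hold for $H_0$ on the real triangle, where each of the infinitely many minimal points $(r,r)$ needs a generator.

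**Contributions.** We give a self-contained proof of the corrected structure theorem, by choosing complements and counting dimensions. We give counterexamples to the Claim in all positive dimensions, and show that $H_1$ need not even be interval-decomposable. We also obtain short proofs that the Hilbert functions detect conflicts between partitions. Finally, we locate the faulty step in the published argument and describe two settings in which its conclusion holds in all dimensions.

## 2 Related Work

**Block Decomposition of Exact Modules.** The published argument combines a persistent nerve lemma, a Mayer–Vietoris sequence and the theorem of Cochoy & Oudot (2020) that exact pointwise finite-dimensional modules split into blocks. Botnan & Crawley-Boevey (2020) gave a shorter proof of that theorem, which also covers triangular domains, and Hem (2025) gave a proof by functor calculus. Both use the interval decomposition of zigzag modules. Botnan et al. (2022) proved a related rectangle decomposition on finite grids by induction. These results treat far more general modules than ours. We can avoid them because the modules we need to split are, up to duality, families of subspaces of a single vector space.

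**Formigrams.** The closest precedent in dimension zero is due to Kim & Mémoli (2017). They extend a time-varying partition to windows by taking finest common coarsenings, and show that the linearised module is block-decomposable. Their proof uses zigzag persistence and results of Botnan & Lesnick (2018), and later versions of their paper describe persistent clusters by Möbius inversion. The statement of Theorem 4(ii) should therefore be regarded as known. Our contribution there is the direct proof.

**Pairs of Flags.** Lemma 5 adapts the classical argument that two flags of subspaces have a common adapted basis. This is the linear form of the fact that two chains in a modular lattice generate a distributive lattice (Birkhoff, 1967). Carlsson & de Silva (2010) use the same dimension count for pairs of filtrations, and recall the obstruction for three filtrations that we use in Proposition 8. Chakraborty & Ghosh (2026) build bases of free persistence modules from complements and give conditions for freeness over $\mathbb Z^2$. We are not aware of an earlier correction of the Claim.

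## 3 The Structure of the MCbiF Module

For an order-convex set $I\subseteq P$, let $\mathbb F_I$ be the module that equals $\mathbb F$ on $I$, with identity maps, and vanishes elsewhere. Blocks are the usual quadrants and bands, intersected with $P$.

**Definition 3 (Blocks, free modules and exactness).**

a) A *block* is a non-empty subset of $P$ of one of the forms
$$D_{a,b}=\{s\ge a,\ t\le b\},\quad U_{a,b}=\{s\le a,\ t\ge b\},\quad \{a\le s\le b\},\quad\{a\le t\le b\},$$
where $1\le a,b\le M$. For $q\in P$, this gives $D_q=\{p:p\le q\}$ and $U_q=\{p:p\ge q\}$.

b) A module is *block-decomposable* if it is a direct sum of modules $\mathbb F_I$ with each $I$ a block. It is *free* if it is a direct sum of modules $\mathbb F_{U_q}$ with $q\in P$. It is *finitely presented* if it is the cokernel of a map between free modules with finitely many summands.

c) A module $V$ is *exact* if, for all $a\le b\le c\le d$, any $\alpha\in V(a,c)$ and $\beta\in V(b,d)$ with the same image in $V(a,d)$ come from a common element of $V(b,c)$.

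We can now state the corrected theorem.

**Theorem 4.** *Let $\theta$ be any sequence of partitions.*

*(i) For every $k\ge0$, the module $H_k$ is pointwise finite-dimensional and finitely presented.*

*(ii) $H_0$ is block-decomposable. It is a direct sum of modules $\mathbb F_{D_{a,b}}$, $(a,b)\in P$, with multiplicities*
$$\mathrm{HF}_0(a,b)-\mathrm{HF}_0(a-1,b)-\mathrm{HF}_0(a,b+1)+\mathrm{HF}_0(a-1,b+1).$$

*(iii) For $k\ge1$, the module $H_k$ is block-decomposable iff it is exact iff it is free. In that case, $\mathbb F_{U_{a,b}}$, $(a,b)\in P$, occurs with multiplicity*
$$\mathrm{HF}_k(a,b)-\mathrm{HF}_k(a+1,b)-\mathrm{HF}_k(a,b-1)+\mathrm{HF}_k(a+1,b-1).$$

The proof rests on the following lemma. In it, the steps $u$ and $v$ lengthen a window at its two ends if $\varepsilon=-1$, and shorten it if $\varepsilon=1$.

**Lemma 5.** *Fix $\varepsilon\in\{-1,1\}$ and put $u=(\varepsilon,0)$, $v=(0,-\varepsilon)$. Let $W_p$, $p\in P$, be subspaces of a finite-dimensional vector space. Put $W_p=0$ for $p\notin P$, and write $w_p=\dim W_p$. Suppose that, for all $p\in P$,*
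$$W_{p+u}+W_{p+v}\subseteq W_p\qquad\text{and}\qquad W_{p+u}\cap W_{p+v}=W_{p+u+v}.\tag{1}$$
*For $p\in P$, choose any complement $B_p$ of $W_{p+u}+W_{p+v}$ in $W_p$, and put $B_p=0$ for $p\notin P$. Then, for all $p\in P$,*
$$W_p=\bigoplus_{i,j\ge0}B_{p+iu+jv}\qquad\text{and}\qquad\dim B_p=w_p-w_{p+u}-w_{p+v}+w_{p+u+v}.$$

Both results are proved in Appendix A.1. For $k=0$, we apply the lemma to the spaces of functions on $X$ that are constant on all clusters in a window. For $k\ge1$, the module vanishes on the diagonal, so exactness makes its maps injective and the lemma applies to $H_k$ itself.

### 3.1 Failure of Block Decomposition in Positive Dimensions

The conditions in Theorem 4(iii) can fail with only three elements.

**Example 6 (3-element counterexample).** Let $X=\{1,2,3\}$ and
$$\theta(1)=\hat0,\quad\theta(2)=12|3,\quad\theta(3)=1|23,\quad\theta(4)=13|2,\quad\theta(5)=\hat1.$$
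This is the sequence in Figure 1 and Example 37 of Schindler & Barahona (2026), with scales shifted by one. As $\dim K^{5,5}=2$, the Claim covers $k=1$.

The complexes $K^{1,4}$ and $K^{2,4}$ are hollow triangles. Every other $K^{s,t}$ is a forest or a solid triangle. Hence $H_1$ has support $\{(1,4),(2,4)\}$. Every block contains a diagonal point or the top element $(1,5)$, so no block fits in this support. Thus **$H_1$ is not block-decomposable**. Exactness fails at $(a,b,c,d)=(2,3,4,5)$, where
$$H_1(3,4)\to H_1(2,4)\oplus H_1(3,5)\to H_1(2,5)\qquad\text{is}\qquad0\to\mathbb F\to0.$$

The obstruction is the death of a homology class, and it occurs in every positive dimension.

**Corollary 7.** *Let $k\ge1$. (i) If some structure map of $H_k$ is not injective, then $H_k$ is not block-decomposable. (ii) If $\theta(r)=\hat1$ for some $r$, then $H_k$ is block-decomposable iff $H_k=0$. (iii) The Claim fails in dimension $k$ for a sequence on $k+2$ elements that runs from $\hat0$ to $\hat1$ with non-increasing numbers of clusters.*

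See Appendix A.2 for the proof. In the terminology of the original paper, any conflict-resolving partition rules out a block decomposition of $H_1$. Allowing summands of other shapes does not repair the Claim.

**Proposition 8.** *There is a sequence of six partitions of four elements for which $H_1$ is not a direct sum of modules $\mathbb F_I$, for any order-convex sets $I$.*

The example is given in Appendix A.2.

### 3.2 Detecting Conflicts with the Hilbert Functions

The interpretation of the Hilbert functions by Schindler & Barahona (2026, Propositions 7 and 11) is unaffected. A *0-conflict* in $[s,t]$ means that $\theta(s),\dots,\theta(t)$ have no maximum under refinement. A *triangle 0-conflict* is a triple $x\sim_{r_1}y\sim_{r_2}z$, with $r_1,r_2\in[s,t]$, that lies in no single cluster of the window.

**Proposition 9.** *(i) For $r\in[s,t]$, we have $\mathrm{HF}_0(s,t)\le|\theta(r)|$, with equality iff $\theta(r)$ is the maximum of the window. Hence $\mathrm{HF}_0(s,t)<\min_{r\in[s,t]}|\theta(r)|$ iff there is a 0-conflict in $[s,t]$. (ii) If $\mathrm{HF}_1(s,t)>0$, there is a triangle 0-conflict in $[s,t]$. In particular, two clusters of the window meet without either containing the other, so the window is not hierarchical.*

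Short proofs are in Appendix A.3.

## 4 Mathematical Links to Other Constructions

**Nerve-based MCbiF.** Let $\tilde K^{s,t}$ be the nerve of the clusters in a window, with one vertex $(r,C)$ for each $r\in[s,t]$ and $C\in\theta(r)$. The published proof deduces exactness from the identity
$$\tilde K^{a,d}=\tilde K^{a,c}\cup\tilde K^{b,d}.$$
This identity fails whenever $a<b\le c<d$. The clusters containing a given element at scales $a$ and $d$ span an edge of $\tilde K^{a,d}$ that lies in neither complex on the right.

For the original complexes, the union identity holds, but $K^{a,c}\cap K^{b,d}$ can be larger than $K^{b,c}$. In Example 6, the edge $\{1,2\}$ lies in $K^{2,4}\cap K^{3,5}$ but not in $K^{3,4}$. The Mayer–Vietoris idea does work if elements that part never meet again.

**Proposition 10.** *Suppose that, for all $x,y\in X$, the set $\{r:x\sim_r y\}$ is a possibly empty interval of integers. Then $H_k$ is block-decomposable for every $k$.*

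**Sankey Diagrams.** One can instead keep $\theta$ arbitrary and change the complex. The Sankey graph $S^{s,t}\subseteq\tilde K^{s,t}$ retains all vertices, but only the edges between consecutive scales.

**Proposition 11.** *For every $\theta$ and $k$, the module $(H_k(S^{s,t}))_{(s,t)\in P}$ is block-decomposable. For $k=0$, it is isomorphic to the MCbiF module $H_0$.*

Both propositions are proved in Appendix A.4.

## 5 Conclusion

The MCbiF module always splits into blocks in dimension zero. In positive dimensions it does so exactly when it is free. Whenever a block decomposition exists, it can be found by choosing complements, and the Hilbert function determines the module up to isomorphism. The experiments of Schindler & Barahona (2026) use the Hilbert functions rather than a block decomposition, so they are not affected by the correction. Their appeal to the stability of block-decomposable modules, however, applies only in the cases identified in Theorem 4.

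**Limitations and future work.** Our argument uses the finiteness of $P$ and the special form of the MCbiF. It does not reprove the general theorem of Cochoy and Oudot, and we do not address stability estimates. By Proposition 8, $H_1$ has no interval barcode in general. It would be interesting to determine which modules arise as $H_1$ of an MCbiF.

## References

G. Birkhoff. *Lattice Theory*, 3rd edition. American Mathematical Society, 1967.

M. B. Botnan and W. Crawley-Boevey. Decomposition of persistence modules. *Proceedings of the American Mathematical Society*, 148, 2020. arXiv:1811.08946.

M. B. Botnan, V. Lebovici and S. Oudot. On rectangle-decomposable 2-parameter persistence modules. *Discrete & Computational Geometry*, 68, 2022. arXiv:2002.08894.

M. B. Botnan and M. Lesnick. Algebraic stability of zigzag persistence modules. *Algebraic & Geometric Topology*, 18, 2018.

G. Carlsson and V. de Silva. Zigzag persistence. *Foundations of Computational Mathematics*, 10, 2010. arXiv:0812.0197.

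P. Chakraborty and G. Ghosh. On projective and flat persistence modules. arXiv:2603.02674, 2026.

J. Cochoy and S. Oudot. Decomposition of exact pfd persistence bimodules. *Discrete & Computational Geometry*, 63, 2020. arXiv:1605.09726.

A. Hatcher. *Algebraic Topology*. Cambridge University Press, 2002.

B. G. Hem. Decomposing multipersistence modules using functor calculus. arXiv:2510.06178, 2025.

W. Kim and F. Mémoli. Extracting persistent clusters in dynamic data via Möbius inversion. arXiv:1712.04064, first posted 2017. For the block decomposition, see Section 2 of the August 2018 version, titled *Stable signatures for dynamic graphs and dynamic metric spaces via zigzag persistence*.

J. Schindler and M. Barahona. MCbiF: Measuring topological autocorrelation in multiscale clusterings via 2-parameter persistent homology. *International Conference on Learning Representations*, 2026. arXiv:2510.14710.

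# Appendices

## A Proofs of Theoretical Results

### A.1 Proofs for Section 3

**Proof of Lemma 5.** Fix $p\in P$ and let $Q=\{p+iu+jv:i,j\ge0\}$. For every $q\in Q$,
$$W_q=B_q+W_{q+u}+W_{q+v},\qquad\dim B_q=w_q-w_{q+u}-w_{q+v}+w_{q+u+v}.$$
For $q\in P$, this follows from the choice of $B_q$, condition (1) and the dimension formula for a sum of two subspaces. For $q\in Q\setminus P$, all terms vanish, since further steps cannot return to $P$.

Substituting the first identity into itself until all remaining terms $W_q$ have $q\notin P$ gives $W_p=\sum_{q\in Q}B_q$. The sum of the second identity over $Q$ telescopes to $\sum_{q\in Q}\dim B_q=w_p$. Hence the sum of the $B_q$ is direct. ∎

Note that $Q\cap P=\{q:q\ge p\}$ if $\varepsilon=-1$, and $Q\cap P=\{q:q\le p\}$ if $\varepsilon=1$.

**Proof of Theorem 4.**

(i) Each $K^{s,t}$ is finite, so $H_k$ is pointwise finite-dimensional. For any pointwise finite-dimensional module $V$ on the finite poset $P$, a choice of bases gives a surjection $\bigoplus_{q\in P}\mathbb F_{U_q}^{\dim V(q)}\to V$. Its kernel is again pointwise finite-dimensional, and applying the same construction to the kernel gives a finite presentation.

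(ii) For $(s,t)\in P$, let
$$W_{s,t}=\{g:X\to\mathbb F\ \mid\ g\text{ is constant on each cluster of }\theta(s),\dots,\theta(t)\}.\tag{2}$$
These are the functions that are constant on the components of $K^{s,t}$. Thus $W_{s,t}$ is the dual of $H_0(s,t)$, and the duals of the structure maps are the inclusions among these subspaces of $\mathbb F^X$. Moreover,
$$W_{s-1,t}\cap W_{s,t+1}=W_{s-1,t+1}.$$
This is immediate from (2) if $s>1$ and $t<M$, and both sides are zero otherwise.

Lemma 5 with $\varepsilon=-1$ gives $W_p=\bigoplus_{q\ge p}B_q$. Dualising, $H_0(p)\cong\bigoplus_{q\ge p}B_q^*$, and the structure maps are the coordinate projections. The summand $B_q^*$ is present exactly when $p\in D_q$. Hence $H_0\cong\bigoplus_q\mathbb F_{D_q}^{\dim B_q}$, and the lemma gives the stated multiplicities.

(iii) Let $k\ge1$. Each $K^{r,r}$ is a disjoint union of solid simplices, so
$$H_k(r,r)=0\qquad\text{for all }r.\tag{3}$$

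*Block-decomposable iff free.* By (3), no block in a decomposition of $H_k$ meets the diagonal. Every block in Definition 3 contains $(a,a)$, except for $U_{a,b}$ with $a<b$. So a block-decomposable $H_k$ is free. The converse holds by definition.

*Free implies exact.* In a free module, the space at a window has as its basis the generators whose own windows lie inside it, and the maps are inclusions. Exactness follows from $[a,c]\cap[b,d]=[b,c]$.

*Exact implies free.* Suppose that $\alpha\in H_k(s,t)$ maps to zero in $H_k(s,t')$. Exactness at $(s,t,t,t')$, applied to the pair $(\alpha,0)$, shows that $\alpha$ comes from $H_k(t,t)=0$. Likewise, exactness at $(s',s,s,t)$ shows that $H_k(s,t)\to H_k(s',t)$ is injective. Every structure map is a composite of these two kinds, so we may identify each $H_k(p)$ with its image $W_p$ in $H_k(1,M)$. Then
$$W_{s+1,t}\cap W_{s,t-1}=W_{s+1,t-1}.$$
For $t-s\ge2$, this is exactness at $(s,s+1,t-1,t)$. For $t-s\le1$, all three spaces vanish, by (3) or by convention.

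Lemma 5 with $\varepsilon=1$ gives $W_p=\bigoplus_{q\le p}B_q$. Hence $H_k\cong\bigoplus_q\mathbb F_{U_q}^{\dim B_q}$, with the stated multiplicities. ∎

### A.2 Proofs for Section 3.1

**Proof of Corollary 7.** (i) The structure maps of a free module are injective, so this follows from Theorem 4(iii).

(ii) Here $K^{1,M}=\Delta X$, so $H_k(1,M)=0$. If $H_k$ is block-decomposable, then by (i) every $H_k(s,t)$ injects into this zero space. Conversely, the zero module is the empty sum of blocks.

(iii) Let $n=k+2$, $X=\{1,\dots,n\}$ and $M=n+2$. Put
$$\theta(1)=\hat0,\qquad\theta(i+1)=\{X\setminus\{i\},\{i\}\}\quad(1\le i\le n),\qquad\theta(M)=\hat1.$$
The numbers of clusters are $n,2,\dots,2,1$, and $\dim K^{M,M}=k+1$, so the Claim covers dimension $k$. The complex $K^{2,n+1}$ is the boundary of $\Delta X$, a $k$-sphere. Thus $H_k\ne0$, and (ii) applies. ∎

**Proof of Proposition 8.** Let $X=\{1,2,3,4\}$, and let $\pi_{ij}$ be the partition whose only non-singleton cluster is $\{i,j\}$. Consider the sequence
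$$\pi_{12},\ \pi_{13},\ \pi_{23},\ \pi_{14},\ \pi_{24},\ \pi_{12}.$$
The complex $K^{1,6}$ is a connected graph with four vertices and five edges, so $\dim H_1(1,6)=2$. The edges in the windows $(1,3)$, $(4,6)$ and $(2,5)$ form the triangle $123$, the triangle $124$ and the 4-cycle $1324$, respectively. These cycles have different supports, so the three windows have three distinct lines as their images in $H_1(1,6)$.

In a direct sum of modules $\mathbb F_I$, the images of all structure maps into a given space are spanned by subsets of one fixed basis. A basis with two elements yields only two lines. ∎

### A.3 Proofs for Section 3.2

**Proof of Proposition 9.** (i) The spaces in (2) satisfy $W_{s,t}=\bigcap_{r'\in[s,t]}W_{r',r'}\subseteq W_{r,r}$, and $\dim W_{r,r}=|\theta(r)|$. Equality holds iff $W_{r,r}\subseteq W_{r',r'}$ for all $r'\in[s,t]$. Testing on the indicator functions of the clusters of $\theta(r)$ shows that this inclusion is equivalent to $\theta(r')\le\theta(r)$.

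(ii) Suppose there is no triangle 0-conflict. Then every path on three distinct vertices of $K^{s,t}$ spans a 2-simplex. So within each component, any two vertices are adjacent and any three span a simplex. Each component therefore has the 2-skeleton of a solid simplex, and $H_1(s,t)=0$.

In a triangle 0-conflict, the clusters containing $\{x,y\}$ and $\{y,z\}$ both contain $y$. Neither contains the other, since it would then contain the whole triple. ∎

### A.4 Proofs for Section 4

**Proof of Proposition 10.** For non-empty $\sigma\subseteq X$, the set
$$\{r:\sigma\in K^{r,r}\}=\bigcap_{x,y\in\sigma}\{r:x\sim_r y\}$$
is an interval. For $a\le b\le c\le d$, an interval that meets both $[a,c]$ and $[b,d]$ also meets $[b,c]$. Hence $K^{a,c}\cap K^{b,d}=K^{b,c}$, while $K^{a,c}\cup K^{b,d}=K^{a,d}$ by definition.

For subcomplexes $L,L'$ of a simplicial complex, the Mayer–Vietoris sequence
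$$H_k(L\cap L')\to H_k(L)\oplus H_k(L')\to H_k(L\cup L')$$
is exact in the middle (Hatcher, 2002, Section 2.2). Taking $L=K^{a,c}$ and $L'=K^{b,d}$ shows that $H_k$ is exact. Theorem 4(ii) and (iii) now apply. ∎

**Proof of Proposition 11.** A function $g$ in the space $W_{s,t}$ of (2) assigns to each vertex $(r,C)$ its value on $C$. The resulting vertex function is constant on the components of $S^{s,t}$, since adjacent clusters meet. Every such vertex function arises from a unique $g$, because the clusters containing a fixed element form a path. This identification commutes with passing to smaller windows. Dualising shows that the 0-dimensional Sankey module is $H_0$, and Theorem 4(ii) applies.

The space $H_1(S^{s,t})$ consists of the 1-cycles of the graph $S^{1,M}$ that are supported on $S^{s,t}$. For $t-s\ge2$, we have $S^{s+1,t}\cap S^{s,t-1}=S^{s+1,t-1}$, and the graphs $S^{r,r}$ have no edges. These cycle spaces therefore satisfy (1) with $\varepsilon=1$, and Lemma 5 shows that they form a free module. Graphs have no homology in dimensions $k\ge2$. ∎
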